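\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\bH{\mathbb{H}}\def\cF{\mathcal{F}}
\def\sS{\mathscr{S}}\def\sT{\mathscr{T}}\def\sX{\mathscr{X}}\def\sZ{\mathscr{Z}}
\def\sB{\mathscr{B}}\def\sE{\mathscr{E}}\def\sV{\mathscr{V}}\def\sC{\mathscr{C}}
\def\lan{\langle}\def\ran{\rangle}\def\a{\alpha}\def\e{\varepsilon}
\def\Th{\Theta}\def\bz{\bar z}\def\tz{\tilde z}

\begin{document}

\title{\bf A Dichotomy for the Partial Turnpike Phenomenon in Stochastic Linear--Convex Optimal Control}
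\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study linear stochastic control systems with state- and control-dependent noise that need not be stabilizable. The running cost is strongly convex, has a Lipschitz gradient, and may depend on the noise in a stationary way. We attach to the system an affine space of feasible initial states and a rank condition, both independent of the cost, and prove a dichotomy. If the rank condition holds, then for every such cost the exponential turnpike property holds exactly at the feasible states. The estimate is in mean square, with controls measured over unit time intervals, and the turnpike solves a static problem that depends on the initial state. If the condition fails, then any prescribed rate of convergence is violated, at all initial states at once, by a generic quadratic tracking cost with a stationary random target. Under a weaker rank condition, the feasible states are still exactly those with the integral turnpike property. Examples with constant targets exhibit two ways in which the turnpike can fail at a feasible state.

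\medskip
\noindent{\bf Key words.} Stochastic optimal control, linear-convex, partial turnpike property, multiplicative noise, stabilizable subspace, static optimization.

\medskip
\noindent{\bf MSC codes.} 93E20, 49N05, 93D15, 60H10.

\section{Introduction}

An optimal trajectory over a long horizon often has three parts: a short approach to a steady regime, a long stay near it, and a short departure. This turnpike phenomenon takes its name from growth theory \cite{DSS}. In control it allows a long dynamic problem to be replaced, over most of the horizon, by a static one. Deterministic theorems of this kind, such as those of \cite{PZ,TZ,LW}, rest on controllability or stabilizability. For necessary conditions in the linear-quadratic (LQ) case, see \cite{PS,GL}.

For stochastic LQ problems, the exponential turnpike property was proved for expectations by Sun--Wang--Yong \cite{SWY} and in mean square by Sun--Yong \cite{SY}. Later work treats ergodic and mean-field problems \cite{JJSY,BJ} and indefinite costs \cite{HLWX}. These results assume mean-square stabilizability, and their conclusions hold at every initial state.

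Sun--Yuan \cite{SYu} asked what remains without stabilizability. For deterministic linear systems with strongly convex costs, they showed that the turnpike survives exactly on an affine set of initial states, and that it then depends on the initial state. Their analysis starts from the Kalman decomposition, which separates a controllable part from a part that no control can influence.

With multiplicative noise there is a third kind of mode. In the equation $dY=u\,dW$, the control can increase $\E Y^2$ but can never decrease it. An optimal controller may make small irreversible moves of this kind throughout the horizon, so the ability to reach a steady regime no longer settles the question. Sun--Yuan--Zuo \cite{SYZ} recently described the states from which a stochastic linear system can be stabilized. We determine when the partial turnpike theorem holds for such a system.

Let $W=(W_1,\dots,W_d)$, $d\ge1$, be a two-sided Brownian motion on its canonical space, with shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. Let $\cF_t$ be the completed $\sigma$-field of the increments before time $t$. Consider
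\begin{equation}\label{state}
dX=(AX+Bu+b)\,dt+\sum_{j=1}^d(C_jX+D_ju+\sigma_j)\,dW_j,\qquad X(0)=x\in\R^n,
\end{equation}
with constant coefficients and a progressively measurable, square-integrable control $u$ in $\R^m$. Write $z=(X,u)$ and
$$
J_T(x;u)=\E\int_0^T f(\theta_t\omega,z(t))\,dt .
$$
The following assumption is in force throughout.

\medskip
\noindent{\bf (A1)} The function $f(\omega,z)$ is $\cF_0$-measurable in $\omega$ and $C^1$ in $z$, with $f(\cdot,0)\in L^1$ and $\nabla f(\cdot,0)\in L^2$. There are constants $\delta,L>0$ such that
$$
\lan\nabla f(\omega,z)-\nabla f(\omega,z'),z-z'\ran\ge\delta|z-z'|^2,\qquad |\nabla f(\omega,z)-\nabla f(\omega,z')|\le L|z-z'|.
$$

\noindent{\bf Problem (SLC)$_T$.} Given $x$ and $T\ge1$, minimize $J_T(x;u)$ over $u$.

\medskip
By strong convexity there is a unique optimal pair $\bz_T=(\bar X_T,\bar u_T)$. We denote the optimal value by $V_T(x)$. For an $\cF_0$-measurable $\zeta$, we write $\zeta(t)=\zeta\circ\theta_t$ for the stationary process it generates, and we set $\bH=L^2(\cF_0;\R^{n+m})$. Assumption (A1) covers all nonrandom strongly convex costs with Lipschitz gradient. It also covers the {\it tracking costs} $|z-\zeta(t)|^2$ with {\it target} $\zeta\in\bH$.

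A {\it steady pair} is an element $z^*=(X^*,u^*)\in\bH$ such that $z^*(\cdot)$ solves the differential equation in \eqref{state} on $\R$. The {\it exponential turnpike property} holds at $x$ if there are a steady pair and constants $K,\lambda>0$ such that, whenever $0\le t\le T-1$,
\begin{equation}\label{ETP}
\E\sup_{t\le s\le t+1}|\bar X_T(s)-X^*(s)|^2+\E\int_t^{t+1}|\bar u_T(s)-u^*(s)|^2ds\le K\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big].
\end{equation}
The {\it integral turnpike property} holds at $x$ if, for some steady pair,
\begin{equation}\label{ITP}
\lim_{T\to\infty}\frac1T\,\E\int_0^T|\bz_T(t)-z^*(t)|^2dt=0 .
\end{equation}

To state the results, put $C_0=A$, $D_0=B$, $\sigma_0=b$ and $W_0(t)=t$. A solution $h=(X,u)$ of the state equation with all $\sigma_j=0$ is called a {\it homogeneous pair}. Let $\sS_\a$ be the subspace of points from which some homogeneous pair satisfies $\E\int_0^\infty e^{-2\a t}|h|^2dt<\infty$. Define
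$$
\sS=\sS_0,\qquad \sT=\bigcap_{\a>0}\sS_\a .
$$
Thus $\sS$ is the maximal stabilizable subspace of \cite{SYZ}, and $\sT$ is the same subspace for $A-\a I$ with $\a>0$ small. The set of {\it feasible initial states} is the affine space, possibly empty,
$$
\sX=\{x\in\R^n:\text{ there is }w\in\R^m\text{ with }C_jx+D_jw+\sigma_j\in\sS\text{ for }0\le j\le d\}.
$$
We also need three subspaces $U_0\subseteq U_1\subseteq U_2$ of $\R^m$:
\begin{align*}
U_0&=\{v: Bv,D_1v,\dots,D_dv\in\sS\},\\
U_1&=\{v: Bv,D_1v,\dots,D_dv\in\sT\},\\
U_2&=\{v: D_1v,\dots,D_dv\in\sT\}.
\end{align*}
The effect of a direction in $U_0$ can be undone. A direction in $U_1\setminus U_0$ excites a mode that can be kept from growing exponentially but cannot be brought back. A direction in $U_2\setminus U_1$ reaches an exponentially unstable mode, but only through the drift, where rapid oscillation can hide it.

The main result (Corollary \ref{cor:main}) is the following equivalence:
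\begin{center}
{\it the exponential turnpike property holds at $x$ for all costs satisfying {\rm(A1)}\\ if and only if $x\in\sX$ and $U_0=U_2$.}
\end{center}
It is assembled from the following results.
\begin{enumerate}[(i)]
\item Section \ref{sec:nec} shows that, for any system and cost, \eqref{ETP} forces $x\in\sX$. If $U_0\ne U_2$, then any prescribed rate in \eqref{ITP} fails at every initial state for a dense $G_\delta$ set of targets (Theorem \ref{thm:slow}). If $U_0\ne U_1=\R^m$, then at each $x$ the estimate \eqref{ETP} already fails for almost every constant target (Proposition \ref{prop:const}).
\item Section \ref{sec:steady} associates with each $x\in\sX$ a uniquely solvable static problem, with value $V^*(x)$.
\item Section \ref{sec:tp} shows that if $U_0=U_1$, then for each cost \eqref{ITP} holds exactly on $\sX$, and the steady pair solves the static problem (Theorem \ref{thm:int}). If $U_0=U_2$, then \eqref{ETP} holds on $\sX$ and $V_T(x)-TV^*(x)$ is bounded (Theorem \ref{thm:exp}).
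\end{enumerate}
Section \ref{sec:ex} gives examples.

Without noise in \eqref{state}, the range of $B$ lies in $\sS$, so $U_0=U_2=\R^m$ automatically. Moreover, $\sX=\{x:Ax+b\in\sS\}$ is then the feasible set of \cite{SYu}. This explains why no rank condition appears there. We do not recover all of \cite{SYu}, which allows unbounded Hessians and, under a further hypothesis, estimates the control pointwise in time. Also, when $U_0\ne U_2$, we do not classify the individual costs for which \eqref{ETP} happens to hold.

\section{Preliminaries}

Sums over $j$ run from $0$ to $d$ unless indicated otherwise. Processes are taken in their progressively measurable versions, and the argument $\theta_t\omega$ of $f$ is suppressed. We write $\|\xi\|^2=\E|\xi|^2$ for a random vector, and
$$
\|h\|_I^2=\E\int_I|h|^2dt,\qquad \|h\|_T=\|h\|_{[0,T]},\qquad \lan g,h\ran_T=\E\int_0^T\lan g,h\ran\,dt
$$
for processes. The letters $K,c$ denote positive constants independent of $T$. Homogeneous pairs may have random square-integrable initial states. Those on $[0,T]$ with $X(0)=0$ form a closed subspace $\sB_T$, and optimality gives
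\begin{equation}\label{opt}
\lan\nabla f(\bz_T),h\ran_T=0,\qquad h\in\sB_T .
\end{equation}
By Doob's inequality, a homogeneous pair on an interval $I$ of length one satisfies
\begin{equation}\label{doob}
\E\sup_{I}|X|^2\le K\|h\|_I^2 .
\end{equation}
If a state process stays in a translate of a subspace, then its drift and diffusion coefficients lie in that subspace almost everywhere.

Let $\cF^s$ be generated by the increments of $W$ after time $s$. Conditioning on $\cF^s$ commutes with Lebesgue and It\^o integrals over subintervals of $[s,\infty)$, as one checks on simple integrands. It therefore maps solutions of the state equation on $[s,\infty)$ to solutions. We set $R\xi=\xi-\E[\xi\,|\,\cF^0]$.

We use two classical facts.

\medskip
\noindent{\bf (LQ)} Suppose that a homogeneous system has a square-integrable pair from every initial point, and that the running cost is a positive definite quadratic form in $(X,u)$. Then the algebraic Riccati equation has exactly one positive definite solution $P$. The least cost on $[0,\infty)$ from a random state $\xi$ is $\E\lan P\xi,\xi\ran$, and it is attained by a constant feedback; see \cite[Chapter 3]{SYb} and \cite{Damm}. (The finite-horizon values increase to a solution. Any positive definite solution is a Lyapunov function for its closed loop, and completing the square identifies it with the value.)

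\medskip
\noindent{\bf (SA)} A function defined by a first-order formula in polynomial equations and inequalities is semialgebraic. A positive semialgebraic function of one variable is asymptotic to $c\e^q$ as $\e\downarrow0$, for some $c>0$ and $q\in\mathbb Q$; see \cite{BCR}.

\medskip
A family of matrices $(F_0,\dots,F_d)$ is {\it $\a$-stable on a subspace $\sE$} if it leaves $\sE$ invariant and every solution of $dX=\sum_jF_jX\,dW_j$ starting from a point of $\sE$ satisfies $\|e^{-\a t}X\|_{\R_+}<\infty$.

\begin{lemma}\label{lem:stab}
Let $(F_j)$ be $\a$-stable on $\sE$. There are $\rho,K>0$ with the following property. If $dX=\sum_j(F_jX+g_j)dW_j$, where $X(0)$ and the $g_j$ take values in $\sE$, and if $\phi$ is Lipschitz with $\phi'\le\rho-\a$, then
$$
e^{\phi(T)}\|X(T)\|+\|e^\phi X\|_T\le K\Big(e^{\phi(0)}\|X(0)\|+\sum_j\|e^\phi g_j\|_T\Big).
$$
\end{lemma}

\begin{proof}
Identify $\sE$ with a Euclidean space. Let $\lan Px,x\ran=\|e^{-\a t}X\|^2_{\R_+}$ for the unforced solution from $x$. Then $P>0$ and $PF_0+F_0^\top P+\sum_{j\ge1}F_j^\top PF_j=2\a P-I$. For the forced equation, It\^o's formula gives
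$$
\frac d{dt}\Big[e^{2\phi}\E\lan PX,X\ran\Big]\le e^{2\phi}\,\E\Big[2(\a+\phi')\lan PX,X\ran-\tfrac34|X|^2+K\sum_j|g_j|^2\Big].
$$
Take $\rho=1/(8|P|)$ and integrate.
\end{proof}

Part (ii) of the next lemma is due to Sun--Yuan--Zuo \cite{SYZ} when $d=1$.

\begin{lemma}\label{lem:S}
Let $\a\ge0$.
\begin{enumerate}[\rm(i)]
\item If a homogeneous pair on $[0,\infty)$ satisfies $\|e^{-\a t}h\|_T^2=o(T)$, then $X(t)\in\sS_\a$ a.s.\ for every $t\ge0$.
\item There is a matrix $\Th_\a$ such that $(C_j+D_j\Th_\a)$ is $\a$-stable on $\sS_\a$, and the feedback $u=\Th_\a X$ minimizes $\|e^{-\a t}h\|_{\R_+}$ from each point of $\sS_\a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $A$ by $A-\a I$, we may assume $\a=0$.

(i) Let $\sS'\supseteq\sS$ be the subspace of points from which some homogeneous pair has $\|h\|_T^2=o(T)$. Let $h$ be as in the statement, and let $\gamma$ be bounded and $\cF_t$-measurable. Then $\E[\gamma h\,|\,\cF^t]$ is a homogeneous pair on $[t,\infty)$ that starts from the point $\E[\gamma X(t)]$ and obeys the same growth bound. Shifting it to time $0$ shows that $\E[\gamma X(t)]\in\sS'$. Since $\gamma$ is arbitrary, $X(t)\in\sS'$ a.s.

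It remains to show $\sS'\subseteq\sS$. Choose an orthonormal basis $(x_i)$ of $\sS'$ and corresponding pairs $h_i=(X_i,u_i)$. After conditioning on $\cF^0$, they are independent of $\cF_0$. The growth bound gives a time $\tau\ge1$ with $\sum_i\|X_i(\tau)\|^2\le\frac12$. Starting from a point of $\sS'$, define successively
$$
h(t)=\sum_i\lan X(k\tau),x_i\ran\,h_i(t-k\tau)\circ\theta_{k\tau},\qquad k\tau\le t<(k+1)\tau .
$$
This homogeneous pair stays in $\sS'$. By independence, $\|X((k+1)\tau)\|^2\le\frac12\|X(k\tau)\|^2$ and $\|h\|_{[k\tau,(k+1)\tau]}\le K\|X(k\tau)\|$. So $h$ is square-integrable.

(ii) By (i), every square-integrable homogeneous pair takes values almost everywhere in
\begin{equation}\label{Z}
\sZ=\{(y,w)\in\sS\times\R^m:C_jy+D_jw\in\sS,\ 0\le j\le d\}.
\end{equation}
Since states are continuous in time, $\sZ$ projects onto $\sS$. Hence $\sZ=\{(y,\Xi y+v):y\in\sS,\ v\in U_0\}$ for some matrix $\Xi$. Apply (LQ) to the system on $\sS$ with control $v\in U_0$.
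\end{proof}

The subspaces $\sS_\a$ increase with $\a$, so there is $\a_0>0$ with $\sS_\a=\sT$ for $0<\a\le\a_0$. Let $\pi_0$ and $\pi_1$ be the orthogonal projections onto $\sS^\perp$ and $\sT^\perp$. The next lemma says that growth can be kept polynomial inside $\sT$, and that any departure from $\sT$ is amplified exponentially.

\begin{lemma}\label{lem:gap}
There are $K,N,\mu>0$ such that the following hold.
\begin{enumerate}[\rm(i)]
\item For $0<\a\le\a_0$ and $x\in\sT$, the pair from $x$ with feedback $\Th_\a$ satisfies $\|e^{-\a t}h\|^2_{\R_+}\le K\a^{-N}|x|^2$.
\item Every homogeneous pair on $[0,T]$, $T\ge1$, satisfies $\|\pi_1X(t)\|\le Ke^{-4\mu(T-t)}\|h\|_T$ for $0\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The reduced system on $\sT$ in the previous proof depends on $\a\in(0,\a_0]$ only through the term $-\a I$. By (LQ), its value matrix is the unique positive definite solution of an equation that is rational in $(\a,P)$. Its norm is thus semialgebraic in $\a$, and it is nonincreasing. Apply (SA).

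(ii) We may assume $\sT\ne\R^n$. For $0<\e\le1$, add controls $w_j\in\R^n$ and consider
$$
dX=\sum_j(C_jX+D_ju+w_j)dW_j,\qquad \E\int_0^\infty e^{-2\a_0t}\Big(|X|^2+|u|^2+\e^{-1}\sum_j|w_j|^2\Big)dt .
$$
The choice $u=0$, $w_0=-(A+I)X$, $w_j=-C_jX$ $(j\ge1)$ costs at most $K\e^{-1}|x|^2$. By (LQ), the value matrix $Q_\e>0$ is semialgebraic in $\e$. Hence so is the nonincreasing function
$$
\kappa(\e)=\min\{\lan Q_\e x,x\ran:|\pi_1x|=1\}.
$$
Suppose that $\kappa$ is bounded. Its minimizers are then bounded, since $Q_\e\ge Q_1$. Their optimal pairs are bounded in the weighted norm, and the added controls tend to zero as $\e\downarrow0$. A weak limit is a homogeneous pair of finite weighted norm from a point with $|\pi_1x|=1$. This contradicts $\sS_{\a_0}=\sT$. Therefore, by (SA), $\kappa(\e)\ge c\e^{-\gamma}$ on $(0,1]$ for some $\gamma>0$.

Now follow $h$ on $[t,T]$, and use the explicit controls above after time $T$. This gives
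$$
c\e^{-\gamma}\|\pi_1X(t)\|^2\le\|h\|_T^2+K\e^{-1}e^{-2\a_0(T-t)}\|X(T)\|^2 .
$$
Take $\e=e^{-2\a_0(T-t)}$, use \eqref{doob}, and set $4\mu=\a_0\gamma$.
\end{proof}

Fix a matrix $\Th$ that equals $\Th_0$ on $\sS$ and $\Th_{\a_0}$ on $\sT\cap\sS^\perp$. From now on, $F_j=C_j+D_j\Th$. These matrices leave both $\sS$ and $\sT$ invariant and are $0$-stable on $\sS$. Moreover,
$$
\sZ=\{(y,\Th y+v):y\in\sS,\ v\in U_0\},\qquad \sX+\sS=\sX .
$$
The {\it input} of a homogeneous pair is $v=u-\Th X$, so that $dX=\sum_j(F_jX+D_jv)dW_j$. The pair is {\it free} if $v=0$, and it is the {\it response} to $v$ if $X(0)=0$.

By Lemma \ref{lem:stab}, free pairs starting in $\sS$ decay exponentially in mean square. The response to a $U_0$-valued input stays in $\sZ$ and satisfies $\|X(T)\|+\|h\|_T\le K\|v\|_T$. Applying the same lemma to $X-\pi_0X$ gives, for every homogeneous pair,
\begin{equation}\label{lift}
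\|h\|_T\le K\big(\|X(0)\|+\|\pi_0X\|_T+\|v\|_T\big).
\end{equation}

\section{Structural necessary conditions for turnpike properties}\label{sec:nec}

We first locate the steady pairs and the initial states at which \eqref{ETP} can hold.

\begin{proposition}\label{prop:steady}
Every steady pair satisfies $\E X^*\in\sX$ and $z^*-\E z^*\in\sZ$ a.s.
\end{proposition}

\begin{proof}
The process $Rz^*(\cdot)$ is a homogeneous pair on $[0,\infty)$ that starts from $X^*-\E X^*$. By martingale convergence,
$$
\|Rz^*(t)\|=\big\|z^*-\E[z^*\,|\,\cF^{-t}]\big\|\to0\quad\text{as }t\to\infty .
$$
Lemma \ref{lem:S}(i) gives $X^*-\E X^*\in\sS$ a.s. Thus $X^*(\cdot)$ stays in a translate of $\sS$, and by stationarity $C_jX^*+D_ju^*+\sigma_j\in\sS$ a.s.\ for all $j$. Taking expectations proves the first claim. Subtracting them and using \eqref{Z} proves the second.
\end{proof}

\begin{proposition}\label{prop:x}
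If \eqref{ETP} holds at $x$, then $X^*\in x+\sS$ a.s.\ and $x\in\sX$.
\end{proposition}

\begin{proof}
The homogeneous pairs $\bz_T-z^*$ all start from $x-X^*$, and their norms $\|\bz_T-z^*\|_T$ are bounded. A weak limit point is a square-integrable homogeneous pair on $[0,\infty)$ from $x-X^*$. By Lemma \ref{lem:S}(i), $x-X^*\in\sS$ a.s. Hence $x\in\E X^*+\sS\subseteq\sX$.
\end{proof}

The next theorem is the negative half of the dichotomy.

\begin{theorem}\label{thm:slow}
Suppose that $U_0\ne U_2$, and let $r(T)>0$ satisfy $r(T)=o(T)$. There is a dense $G_\delta$ set of targets in $\bH$ whose tracking costs satisfy
$$
\limsup_{T\to\infty}\frac{\|\bz_T-z^*\|_T^2}{r(T)}=\infty
$$
for every initial state $x\in\R^n$ and every steady pair $z^*$. In particular, taking $r=1$, the exponential turnpike property holds at no initial state for a dense $G_\delta$ set of targets.
\end{theorem}

\begin{proof}
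{\it Step 1. Reduction to an operator bound.} Let $\Gamma(y,w)$ consist of $\pi_0y$ and the orthogonal projection of $w-\Th y$ onto $U_0^\perp$. Then $\ker\Gamma=\sZ$. Let $\Pi_T$ be the orthogonal projection onto $\sB_T^\circ=\{h\in\sB_T:Rh=h\}$. Define a bounded operator on $\bH$ by
$$
\mathcal L_T\zeta=\Gamma\,\Pi_T\zeta(\cdot).
$$
For the tracking cost with target $\zeta$, \eqref{opt} says that $\bz_T-\zeta\perp\sB_T$. Also $R\bz_T\in\sB_T^\circ$ and $\bz_T-R\bz_T\perp\sB_T^\circ$. Hence $\Pi_T\zeta=R\bz_T$, whatever $x$ is. By Proposition \ref{prop:steady}, $\Gamma z^*$ is deterministic for every steady pair. Therefore
$$
\|\mathcal L_T\zeta\|_T=\|R\Gamma(\bz_T-z^*)\|_T\le K\|\bz_T-z^*\|_T .
$$
By the Banach--Steinhaus theorem, it suffices to prove
\begin{equation}\label{goal}
\|\mathcal L_T\|\ge c\sqrt T\quad\text{along a sequence }T\to\infty .
\end{equation}

{\it Step 2. Doubling scales.} The map $\Gamma$ sends homogeneous pairs to solutions $q=(y,w)$ of the quotient system
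\begin{equation}\label{quot}
dy=\sum_j(\pi_0F_jy+\pi_0D_jw)dW_j,\qquad y\in\sS^\perp,\quad w\in U_0^\perp .
\end{equation}
Conversely, a solution with $y(0)=0$ equals $\Gamma h$, where $h$ is the response to $w$. By \eqref{lift}, $\|h\|_T\le K\|q\|_T$.

Choose a unit vector $\bar v\in U_2\cap U_0^\perp$ and put $a_j=\pi_0D_j\bar v$. For $j\ge1$ we have $a_j\in\pi_0\sT$, which is contained in the subspace $\sT$ of system \eqref{quot}. For a large integer $k$, apply Lemma \ref{lem:gap}(i) to \eqref{quot} with $\a=4^{-k}$. Let $\hat\Th$ be the resulting feedback, let $\beta_j$ be the closed-loop pair from $a_j$, and set
$$
M(t)=1+\sum_{j\ge1}\|\beta_j\|_t^2 .
$$
Then $M(2^k)\ge1$ and $M(4^k)\le K4^{kN}$. There are $k$ doublings between $2^k$ and $4^k$, so for some $\tau\ge2^k$,
\begin{equation}\label{double}
M(2\tau)\le KM(\tau).
\end{equation}
Here and below, $K$ and $c$ do not depend on $k$. Put $T=2\tau$.

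{\it Step 3. An oscillating input.} With $k$ fixed, let
$$
\psi(t)=\e^{-1/2}\big[W_1(t-3\tau)-W_1(t-3\tau-\e)\big].
$$
This process is stationary and centered, with unit variance. It is $\cF_{-\tau}$-measurable for $t\le T$, and $\E[\psi(t)\psi(t')]=0$ if $|t-t'|\ge\e$. Write $\hat F_j=\pi_0F_j+\pi_0D_j\hat\Th$. For $-\tau\le s\le T$, define a solution of \eqref{quot} on $[s,T]$ by
$$
q^s=(y^s,\hat\Th y^s+\psi\bar v),\qquad dy^s=\sum_j(\hat F_jy^s+a_j\psi)dW_j,\qquad y^s(s)=0 .
$$
Since $\E[y^s(t)\,|\,\cF_{-\tau}]=\int_s^te^{(t-t')\hat F_0}a_0\psi(t')dt'$, we have $\E[\psi(t)y^s(t)]=O(\e)$. The terms $O(\e)$ may depend on $k$, but are uniform in $s$ and $t$.

For $s\le s'\le t\le T$, It\^o's formula shows that $\Sigma(t)=\E[y^s(t)y^{s'}(t)^\top]$ solves
$$
\dot\Sigma=\hat F_0\Sigma+\Sigma\hat F_0^\top+\sum_{j\ge1}\big(\hat F_j\Sigma\hat F_j^\top+a_ja_j^\top\big)+O(\e),\qquad\Sigma(s')=0 .
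$$
Without the error term, the solution is $\sum_{j\ge1}\int_0^{t-s'}\E[y_jy_j^\top]$, where $y_j$ is the state of $\beta_j$. Consequently,
$$
\E\lan q^s(t),q^{s'}(t)\ran=M(t-s')+O(\e).
$$
Let $\eta=q^{-\tau}(0)$, so that $\eta(t)=q^{t-\tau}(t)$. Then $\E\lan\eta(t),q^0(t)\ran=M(\min\{t,\tau\})+O(\e)$ on $[0,T]$. Using $M\ge1$ and \eqref{double}, we may fix $\e$ so small that
\begin{equation}\label{three}
\|\eta\|^2\le2M(\tau),\qquad \lan\eta,q^0\ran_T\ge\tau M(\tau),\qquad \|q^0\|_T^2\le K\tau M(\tau).
\end{equation}

{\it Step 4. Conclusion.} Let $h\in\sB_T$ be the lift of $q^0$ from Step 2. Since $\E[\psi(t)\,|\,\cF^0]=0$ for $t\le T$, conditioning the linear equations gives $\E[h\,|\,\cF^0]=0$. Thus $h\in\sB_T^\circ$. Take $\zeta=\Gamma^\top\eta$. By \eqref{three},
$$
\|\Pi_T\zeta\|_T\ge\frac{\lan\zeta,h\ran_T}{\|h\|_T}=\frac{\lan\eta,q^0\ran_T}{\|h\|_T}\ge c\sqrt{\tau M(\tau)} .
$$
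On the other hand,
$$
\|\Pi_T\zeta\|_T^2=\lan\zeta,\Pi_T\zeta\ran_T=\lan\eta,\mathcal L_T\zeta\ran_T\le2\sqrt{\tau M(\tau)}\,\|\mathcal L_T\zeta\|_T .
$$
Hence $\|\mathcal L_T\zeta\|_T\ge c\sqrt{\tau M(\tau)}$, while $\|\zeta\|\le K\sqrt{M(\tau)}$. Letting $k\to\infty$ proves \eqref{goal}.
\end{proof}

When the control cannot excite exponentially unstable modes, constant targets already detect the obstruction.

\begin{proposition}\label{prop:const}
Suppose that $U_0\ne U_1=\R^m$. For each $x$, the constant targets $\zeta\in\R^{n+m}$ for which \eqref{ETP} holds at $x$ lie in a proper affine subspace.
\end{proposition}

\begin{proof}
The optimal pair is affine in $\zeta$, so these targets form an affine set. Suppose that it is all of $\R^{n+m}$. Subtracting the solution for $\zeta=0$, we may assume that $x=0$ and all $\sigma_j=0$. Every $D_j$ maps into $\sT$, so $\sT$ is invariant under every $C_j$. Restricting the system to $\sT$, we may assume $\sT=\R^n$.

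Let $\sC$ be the controllable subspace of $(A,B)$. The map $(y,w)\mapsto Ay+Bw$ sends $\sC\times\R^m$ into $\sC$, so its kernel there has dimension at least $m$. The same map sends $\sZ$ onto $\sS$, because $F_0$ is Hurwitz on $\sS$. So its kernel in $\sZ$ has dimension $\dim U_0<m$. Choose $z_0\in(\sC\times\R^m)\setminus\sZ$ in the kernel, and a target $\zeta=(\zeta_1,\zeta_2)\perp\sZ$ with $\lan\zeta,z_0\ran=1$.

By Proposition \ref{prop:x}, the steady pair for this target lies in $\sZ$. By \eqref{opt}, $\|\bz_T\|_T^2=\lan\bz_T,\zeta\ran_T$. Dividing by $T$ and passing to the limit gives $\|z^*\|^2=\E\lan z^*,\zeta\ran=0$.

The value function with horizon $s$ has the form $\lan P(s)y,y\ran-2\lan p(s),y\ran+\text{const}$. Completing the square gives
$$
\bar u_T(t)=\Xi(T-t)\bar X_T(t)+\Lambda(T-t)^{-1}\beta(T-t),\qquad \dot p=A^\top p+\zeta_1+\Xi^\top\beta,
$$
where
$$
\Lambda=I+\sum_{j\ge1}D_j^\top PD_j,\qquad \Xi=-\Lambda^{-1}\Big(B^\top P+\sum_{j\ge1}D_j^\top PC_j\Big),\qquad\beta=B^\top p+\zeta_2 .
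$$
Lemma \ref{lem:gap}(i) with $\a=1/s$ shows that $P$, $\Lambda$ and $\Xi$ grow at most polynomially. Apply \eqref{ETP} with $z^*=0$, $t=s$ and $T=2s+1$. It follows that $\int_s^{s+1}|\beta|^2$ decays exponentially, so $\beta$ and $\Xi^\top\beta$ belong to $L^1(0,\infty)$.

By controllability, $\dot y=Ay+Bw$ has solutions $(y,w)$ on $[0,T]$, bounded uniformly in $T\ge2$, that equal $z_0$ on $[1,T-1]$ and satisfy $y(0)=y(T)=0$. Along them,
$$
\frac d{dt}\lan p(T-t),y\ran=-\lan\zeta,(y,w)\ran+\lan\beta(T-t),w-\Xi(T-t)y\ran .
$$
Integration over $[0,T]$ gives $0=-T+O(1)$, a contradiction.
\end{proof}

\section{The steady pair}\label{sec:steady}

For $x\in\sX$, let $\sV_x$ be the set of steady pairs with $X^*\in x+\sS$ a.s. Proposition \ref{prop:x} leads to the following static problem.

\medskip
\noindent{\bf Problem (O).} Find $z^*\in\sV_x$ such that $\E f(z^*)=\inf_{z\in\sV_x}\E f(z)\equiv V^*(x)$.

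\begin{proposition}\label{prop:O}
For every $x\in\sX$, Problem {\rm(O)} has a unique solution $z^*$. Put $g=\nabla f(z^*)\in\bH$. Then the response $h=(X,u)$ to any $U_0$-valued input on $[0,T]$ satisfies
\begin{equation}\label{price}
|\lan g,h\ran_T|\le K\|X(T)\| .
\end{equation}
\end{proposition}

\begin{proof}
Let $g_j\in L^2(\cF_0;\sS)$. Consider the solutions of $d\xi=\sum_j(F_j\xi+g_j(t))dW_j$ started from $0$ at time $-s$. By Lemma \ref{lem:stab}, they are uniformly bounded in mean square and their differences decay exponentially. As $s\to\infty$ they therefore converge to a stationary $\sS$-valued solution.

Take $g_j=C_jx+D_jw+\sigma_j$, with $w$ as in the definition of $\sX$. Then $(x+\xi,w+\Th\xi)\in\sV_x$. So $\sV_x$ is a nonempty closed affine subset of $\bH$, and strong convexity gives a unique minimizer.

Next let $v\in L^2(\cF_0;U_0)$ and take $g_j=D_jv$. With $\hat h=(\xi,\Th\xi+v)$, we have $z^*+s\hat h\in\sV_x$ for all real $s$. Hence $\E\lan g,\hat h\ran=0$. Fix $\ell>0$. For $k\in\mathbb Z$, let $h_k$ be the homogeneous pair with input $v(t){\bf1}_{[k\ell,(k+1)\ell)}(t)$ that vanishes before time $k\ell$. Then $\hat h(\cdot)=\sum_kh_k$ and $h_k(t)=h_0(t-k\ell)\circ\theta_{k\ell}$. By stationarity,
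$$
0=\sum_k\int_0^\ell\E\lan g(t),h_k(t)\ran dt=\int_0^\infty\E\lan g(t),h_0(t)\ran dt .
$$

The inputs $v(t){\bf1}_{[0,\ell)}(t)$ with $\ell\le T$ span a dense subspace of the $U_0$-valued inputs on $[0,T]$. Indeed, an input $w$ orthogonal to all of them satisfies $\E\lan w(t),v\circ\theta_t\ran=0$ for a.e.\ $t$ and all $v$ in a countable dense set, and so $w=0$. By continuity, $\int_0^\infty\E\lan g,h\ran dt=0$ for the response to every such input, extended by zero after $T$. After time $T$, this response is free and starts from $X(T)\in\sS$. Its exponential decay gives \eqref{price}.
\end{proof}

\section{The integral and exponential turnpike properties}\label{sec:tp}

We use two conditions on the system, of which the second is stronger.

\medskip
\noindent{\bf (A2)} $U_0=U_1$.\qquad\qquad{\bf (A3)} $U_0=U_2$.

\medskip
Both hold for stabilizable systems and for systems with $C_j=D_j=0$ for all $j\ge1$. Condition (A2) holds whenever $\sS=\sT$. Since $\sS_\a$ increases with $\a\in\R$, it therefore holds for $A-\a I$ in place of $A$, except for at most $n$ values of $\a$. The two conditions coincide if $B$ is a linear combination of $D_1,\dots,D_d$, as happens when the noise multiplies each actuator.

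Under (A2), the family $(F_j)$ is $\a$-stable on $\sT$ for every $\a>0$. To see this, take a homogeneous pair from $x\in\sT$ with $\|e^{-\a t}h\|_{\R_+}<\infty$, where $\a\le\a_0$. It stays in $\sT$ by Lemma \ref{lem:S}(i), so its input lies in $U_1=U_0$. The response to this input has finite weighted norm by Lemma \ref{lem:stab}. Subtracting it leaves the free pair from $x$.

Let $h$ be a homogeneous pair on $[0,T]$, $T\ge1$, with $X(0)\in\sT$ a.s. Decompose its input as
$$
v=v_0+v_1+v_2\in U_0\oplus(U_2\cap U_0^\perp)\oplus U_2^\perp .
$$
Write $h=h'+h''$, where $h''$ is the response to $v_1+v_2$. Then $h'$ has initial state $X(0)$ and input $v_0$, so its state stays in $\sT$. The next lemma confines the irreversible part $h''$ to the end of the horizon. It does so in norm under (A3), and in a weak sense under (A2).

\begin{lemma}\label{lem:split}
Let {\rm(A2)} hold, and let $\mu$ be as in Lemma \ref{lem:gap}.
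\begin{enumerate}[\rm(i)]
\item If {\rm(A3)} holds, then $\|e^{\mu(T-\cdot)}h''\|_T\le K\|h\|_T$.
\item Let $G$ solve $dG=\sum_jH_jG\,dW_j$ in a Euclidean space, with $G(0)\in L^2(\cF_0)$. Suppose that $(H_j)$ is $\a$-stable on that space for all $\a>0$. Then, with $K$ depending on $(H_j)$,
$$
\Big|\int_0^t\E[h''(s)G(s)^\top]ds\Big|\le Ke^{-\mu(T-t)}\|h\|_T\sup_{s\le t}\|G(s)\|,\qquad0\le t\le T .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=\pi_1X=\pi_1X''$ and $\xi=X''-Y\in\sT$. Both vanish at time $0$, and
\begin{align}
dY&=\pi_1Bv_1\,dt+\sum_j\pi_1(F_jY+D_jv_2)dW_j,\label{eqY}\\
d\xi&=\sum_j\big[F_j\xi+(I-\pi_1)(F_jY+D_jv_1+D_jv_2)\big]dW_j .\label{eqxi}
\end{align}
The map $v_2\mapsto(\pi_1D_jv_2)_{j\ge1}$ is injective on $U_2^\perp$. So It\^o's formula for $|Y|^2$ on $I=[t,t+1]\subseteq[0,T]$, followed by Lemma \ref{lem:gap}(ii), gives
$$
\|v_2\|_I^2\le K\big(\|Y(t+1)\|^2+\|Y\|_I\|h\|_I\big)\le Ke^{-4\mu(T-t)}\|h\|_T^2 .
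$$
Summing over unit intervals, we obtain
\begin{equation}\label{small}
\sup_{s\le T}e^{\mu(T-s)}\|Y(s)\|+\|e^{\mu(T-\cdot)}Y\|_T+\|e^{\mu(T-\cdot)}v_2\|_T\le K\|h\|_T .
\end{equation}

(i) Here $v_1=0$. Apply Lemma \ref{lem:stab} to \eqref{eqxi} on $\sT$, with $\a=\mu$ and $\phi(s)=\mu(T-s)$, and use \eqref{small}.

(ii) Fix $t$ and put $\kappa=\|h\|_T\sup_{s\le t}\|G(s)\|$. Call a matrix function $a$ {\it small} if $\|e^{\mu(T-\cdot)}a\|_{L^2(0,t)}\le K\kappa$. Set
$$
y=\E[YG^\top],\qquad Z=\E[\xi G^\top],\qquad w_i=\E[v_iG^\top],\quad i=1,2 .
$$
By \eqref{small}, $y$ and $w_2$ are small, and $|y(t)|\le Ke^{-\mu(T-t)}\kappa$.

By (A2), $\pi_1B$ is injective on $U_2\cap U_0^\perp$. Let $\Lambda$ be a left inverse. It\^o's formula applied to \eqref{eqY} and \eqref{eqxi} gives
$$
w_1=\Lambda\dot y+\text{small},\qquad \dot Z=\mathcal MZ+\mathcal Dw_1+\text{small}.
$$
Here each remainder is a fixed linear function of $(y,w_2)$, and
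$$
\mathcal MZ=F_0Z+ZH_0^\top+\sum_{j\ge1}F_jZH_j^\top,\qquad \mathcal Dw=(I-\pi_1)\Big(Bw+\sum_{j\ge1}D_jwH_j^\top\Big).
$$
Thus $\tilde Z=Z-\mathcal D\Lambda y$ has columns in $\sT$, vanishes at $0$, and solves $\dot{\tilde Z}=\mathcal M\tilde Z+\text{small}$.

For $a\in\sT$, the matrix $e^{s\mathcal M}(aa'^\top)$ is the cross moment of the unforced solutions for $(F_j)$ and $(H_j)$ from $a$ and $a'$. By Lemma \ref{lem:stab}, $e^{s\mathcal M}$ therefore has norm at most $Ke^{\mu s/2}$ on matrices with columns in $\sT$. Young's convolution inequality shows that $\tilde Z$, and hence $Z$, is small.

Since $h''=(\xi+Y,\Th(\xi+Y)+v_1+v_2)$, the matrix $\E[h''G^\top]$ is the sum of a small function and the term $\Lambda\dot y$ in its control rows. Integrate over $[0,t]$, using the Cauchy--Schwarz inequality and the bound on $y(t)$.
\end{proof}

\begin{theorem}\label{thm:int}
Let {\rm(A1)--(A2)} hold. The integral turnpike property holds at $x$ if and only if $x\in\sX$. In that case the steady pair is the solution of Problem {\rm(O)}, and $V_T(x)/T\to V^*(x)$.
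\end{theorem}

\begin{proof}
{\it Step 1. An energy inequality.} Let $x\in\sX$, and take $z^*$ and $g$ from Proposition \ref{prop:O}. Set
$$
\tz=\bz_T-z^*,\qquad\Delta=\nabla f(\bz_T)-g,
$$
so that $|\Delta|\le L|\tz|$. Let $h^0$ be the free pair from $x-X^*\in\sS$. It decays exponentially, and $h=\tz-h^0\in\sB_T$. By (A1) and \eqref{opt},
$$
\delta\|\tz\|_T^2\le\lan\Delta,\tz\ran_T=\lan\Delta,h^0\ran_T-\lan g,h'\ran_T-\lan g,h''\ran_T .
$$
Since $h'$ is the response to $v_0$, we have $\|X'(T)\|+\|h'\|_T\le K\|h\|_T$. Hence $\|h''\|_T\le K\|h\|_T$, and \eqref{price} gives $|\lan g,h'\ran_T|\le K\|h\|_T$. Therefore
\begin{equation}\label{energy}
\delta\|\tz\|_T^2\le K(1+\|\tz\|_T)+|\lan g,h''\ran_T| .
\end{equation}
Assumption (A1) also gives
\begin{equation}\label{value}
|V_T(x)-TV^*(x)|\le|\lan g,\tz\ran_T|+\tfrac L2\|\tz\|_T^2 .
\end{equation}

{\it Step 2. Sufficiency.} Consider the Ornstein--Uhlenbeck processes
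$$
O_k(t)=\int_{-\infty}^te^{-k(t-s)}dW(s),\qquad k=1,2,\dots
$$
The functions $e^{ks}$ span a dense subspace of $L^2(-\infty,0)$. Hence polynomials in the components of the $O_k(0)$ are dense in $L^2(\cF_0)$.

Let $G$ be the vector of all monomials of degree at most $\ell$ in the components of $O_1,\dots,O_\ell$. By It\^o's formula, it solves an equation $dG=\sum_jH_jG\,dW_j$. The possible values of the monomial vector span the whole space, and Ornstein--Uhlenbeck processes started from points have bounded moments. So every solution of this equation is bounded in mean square, and Lemma \ref{lem:split}(ii) applies.

Given $\e>0$, choose $\ell$ and a constant matrix $\Xi$ with $\|g-\Xi G(0)\|\le\e$. Then
$$
|\lan g,h''\ran_T|\le\e\sqrt T\,\|h''\|_T+|\lan\Xi G,h''\ran_T|\le(K\e\sqrt T+K_\e)\|h\|_T .
$$
With \eqref{energy}, this gives $\limsup_{T\to\infty}\|\tz\|_T/\sqrt T\le K\e$, where $K$ does not depend on $\e$. This proves \eqref{ITP}, and \eqref{value} gives $V_T(x)/T\to V^*(x)$. At most one steady pair can satisfy \eqref{ITP}, because $\|z_1-z_2\|_T^2=T\|z_1-z_2\|^2$ for $z_1,z_2\in\bH$.

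{\it Step 3. Necessity.} Now let \eqref{ITP} hold at $x$ with some steady pair $z^*$, and put $\tz=\bz_T-z^*$. Lemma \ref{lem:gap}(ii), with $t=0$ and $T\to\infty$, shows that $x-X^*\in\sT$ a.s.

Let $G$ be the state of the free pair from $x-X^*$. It stays in $\sT$ and satisfies $\|G(s)\|\le Ke^{\mu s/2}$. In the splitting $\tz=\tz'+\tz''$, the process $\tilde X'-G$ stays in $\sS$. Hence $\pi_0G=\pi_0\tilde X-\pi_0\tilde X''$. Lemma \ref{lem:split}(ii), with $H_j=F_j|_{\sT}$ and $t=T/2$, yields
$$
\|\pi_0G\|_{T/2}^2\le\|\pi_0G\|_{T/2}\|\tz\|_T+Ke^{-\mu T/4}\|\tz\|_T .
$$
So $\|\pi_0G\|_T^2=o(T)$. By \eqref{lift}, the whole free pair obeys the same bound. Lemma \ref{lem:S}(i) now gives $x-X^*\in\sS$ a.s., and Proposition \ref{prop:steady} gives $x\in\sX$.
\end{proof}

\begin{theorem}\label{thm:exp}
Let {\rm(A1)} and {\rm(A3)} hold, and let $x\in\sX$. Then \eqref{ETP} holds with the solution $z^*$ of Problem {\rm(O)}, and
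$$
\sup_{T\ge1}|V_T(x)-TV^*(x)|<\infty .
$$
\end{theorem}

\begin{proof}
We keep the notation of Step 1 above. Note that $\tz''=h''$ and $\tz'=h^0+h'$.

{\it Step 1. A uniform bound.} By Lemma \ref{lem:split}(i),
$$
|\lan g,h''\ran_T|\le\|e^{-\mu(T-\cdot)}g\|_T\,\|e^{\mu(T-\cdot)}h''\|_T\le K\|h\|_T .
$$
So \eqref{energy} gives
\begin{equation}\label{unif}
\|\tz\|_T+\|\tz'\|_T+\|e^{\mu(T-\cdot)}\tz''\|_T\le K .
\end{equation}
The terms $\lan g,h^0\ran_T$, $\lan g,h'\ran_T$ and $\lan g,h''\ran_T$ are now bounded, and the estimate for $V_T$ follows from \eqref{value}.

{\it Step 2. Exponential weights.} Let $\rho$ be the constant of Lemma \ref{lem:stab} for $(F_j)$ on $\sS$ with $\a=0$. For $0<\lambda\le\min\{\mu,\rho\}$, set
$$
\phi(t)=\lambda\min\{t,T-t\},\qquad\chi=e^{2\phi}-1,\qquad a=\|e^\phi\tz\|_T .
$$
In this step the constants are also independent of $\lambda$. By \eqref{unif}, $\|e^\phi\tz''\|_T\le K$ and $\|e^\phi\tz'\|_T\le a+K$.

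We correct $\chi\tz'$ to make it a homogeneous pair. The state $\tilde X'$ takes values in $\sS$. Let $k=(\xi,\Th\xi)$, where
$$
d\xi=\sum_jF_j\xi\,dW_j-\dot\chi\tilde X'dt,\qquad\xi(0)=0 .
$$
Since $|e^{-\phi}\dot\chi|\le2\lambda e^\phi$, Lemma \ref{lem:stab} with weight $-\phi$ gives
$$
\|\xi(T)\|+\|e^{-\phi}k\|_T\le K\lambda(a+1).
$$
Because $\chi(0)=\chi(T)=0$, the pair $\hat h=\chi\tz'+k$ is the response to the $U_0$-valued input $\chi v_0$, and its terminal state is $\xi(T)$. By \eqref{opt} and \eqref{price},
$$
|\lan\Delta,\hat h\ran_T|=|\lan g,\hat h\ran_T|\le K\lambda(a+1).
$$
Finally, $e^{2\phi}\tz=\hat h-k+\tz'+e^{2\phi}\tz''$. Pairing this identity with $\Delta$, and using (A1) and \eqref{unif}, we obtain
$$
\delta a^2\le\lan\Delta,e^{2\phi}\tz\ran_T\le K\lambda(a+1)+K\lambda a(a+1)+K+Ka .
$$
Choose $\lambda$ with $K\lambda\le\delta/2$. Then $a$ is bounded independently of $T$, so
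$$
\|\tz\|^2_{[t,t+1]}\le Ke^{-2\lambda\min\{t,T-t\}},\qquad 0\le t\le T-1 .
$$
Together with \eqref{doob}, this proves \eqref{ETP}.
\end{proof}

Combining Proposition \ref{prop:x} with Theorems \ref{thm:slow} and \ref{thm:exp} gives the characterization.

\begin{corollary}\label{cor:main}
For any system \eqref{state} and any $x\in\R^n$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item The exponential turnpike property holds at $x$ for every cost satisfying {\rm(A1)}.
\item It holds at $x$ for the tracking costs of a nonmeager set of targets in $\bH$.
\item $x\in\sX$ and $U_0=U_2$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:ex}

In this section $d=1$. In the first example, noise turns a global turnpike into a partial one.

\begin{example}
Consider
$$
dX_1=(X_2+X_3+u_1)dt+dW,\qquad dX_2=(X_2+u_2)dt+u_2\,dW,\qquad dX_3=u_2\,dt .
$$
The pair $(A,B)$ is controllable. However, $\frac d{dt}\E X_2^2=\E[X_2^2+(X_2+u_2)^2]$, so exponential growth is avoided only if $X_2=u_2=0$. Hence
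$$
\sS=\{x_2=x_3=0\},\qquad\sT=\sX=\{x_2=0\},\qquad U_0=U_2=\{v_2=0\}.
$$
For every cost satisfying (A1), the exponential turnpike property holds exactly when $x_2=0$. The turnpike then has $X_3^*=x_3$.
\end{example}

The next example shows that (A2) cannot be dropped from Theorem \ref{thm:int}.

\begin{example}
Take $x=0$ and
$$
dX_1=u\,dt,\qquad dX_2=u\,dW,\qquad dX_3=X_2\,dW,\qquad f=2(X_1-1)^2+2X_2^2+2X_3^2+u^2 .
$$
Here $\sS=\{0\}$, $\sT=\R^3$ and $U_0\ne U_1$. The origin is feasible, and is itself a steady state. With $s=1+T-t$, It\^o's isometry gives
$$
J_T=\E\int_0^T\big[2(X_1-1)^2+s^2u^2\big]dt .
$$
By Jensen's inequality the optimal control is deterministic, and the Euler equation yields
$$
\bar X_{T,1}(t)=1-\frac{2s+s^{-2}}{2(1+T)+(1+T)^{-2}}=\frac tT+O\Big(\frac1T\Big).
$$
The optimal state drifts during the whole horizon, so \eqref{ITP} fails for every steady pair.
\end{example}

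The last example shows that (A3) cannot be replaced by (A2) in Theorem \ref{thm:exp}, even for a nonrandom quadratic cost and with $\sS=\sT$.

\begin{example}
Take $x=0$ and
\begin{gather*}
dX_1=2X_1dt+X_2\,dW,\qquad dX_2=u_1dt+u_2\,dW,\qquad dX_3=(X_3+u_2)dt,\\
f=4X_1^2+2X_2^2+(X_3-1)^2+|u|^2 .
\end{gather*}
Since $\frac d{dt}\E X_1^2=4\E X_1^2+\E X_2^2$, we find $\sS=\sT=\{0\}$ and $U_0=U_1=\{0\}$, whereas $U_2=\{v_2=0\}$. By Theorem \ref{thm:int}, the integral turnpike property holds with $z^*=0$. We show that the convergence is not exponential.

Put $s=T-t$, $\kappa(s)=e^{2s}-1$ and $y=e^sX_3$. We have $\kappa'+\kappa^2=e^{4s}+1$ and
\begin{equation}\label{ex3}
\frac d{dt}\big[\kappa\,\E X_2^2\big]=\E\big[-\kappa'X_2^2+2\kappa X_2u_1+\kappa u_2^2\big].
\end{equation}
Also $4\,\E\int_0^TX_1^2dt=\E\int_0^T(e^{4s}-1)X_2^2dt$ and $\dot y=e^su_2$. It follows that
$$
J_T=\E\int_0^T\big[(u_1+\kappa X_2)^2+\dot y^2+(e^{-s}y-1)^2\big]dt .
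$$
So at the optimum $u_1=-\kappa X_2$, and $y$ is the deterministic solution of
$$
-\ddot y+e^{-2s}y=e^{-s},\qquad y(0)=0,\quad\dot y(T)=0 .
$$
The function $(t-e^{-s}+e^{-T})/(2T)$ is a subsolution with the same boundary conditions. Hence $y(T/2)\ge\frac14-o(1)$. Comparison with $u=0$ gives $\int_0^T(X_3-1)^2dt\le T$. Since $|\ddot y|=e^{-s}|X_3-1|$, the oscillation of $\dot y$ on $[0,T/2]$ is at most $\sqrt Te^{-T/2}$. Therefore $\dot y\ge1/(3T)$ on $[0,T/2]$ for large $T$.

Let $I\subseteq[0,T/2]$ be a unit interval. On $I$ we have $\kappa u_2^2\ge\dot y^2/2$ and $\kappa+\kappa'\le K\kappa^2$. Multiply \eqref{ex3} by a tent function supported in $I$, integrate by parts, and use $u_1=-\kappa X_2$. This gives $\E\int_Iu_1^2dt\ge c/T^2$. Taking $I=[T/2-1,T/2]$ shows that \eqref{ETP} fails.
\end{example}

\begin{remark}
The question studied here, and the idea of a static problem that depends on the initial state, come from Sun--Yuan \cite{SYu}. The subspace $\sS$ and its common stabilizer come from Sun--Yuan--Zuo \cite{SYZ}. Stationary processes serve as turnpikes in stochastic growth theory \cite{AE} and in discrete-time LQ control \cite{SOFBG}. Their construction by starting in the remote past is standard for random dynamical systems \cite{Ar}. Exponential weights were used for turnpike estimates by Gr\"une--Schaller--Schiela \cite{GSS}. The use of semialgebraic dependence on a discount parameter goes back to Bewley--Kohlberg \cite{BK}.
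\end{remark}

\end{document}
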